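# Macroscopic Schelling Segregation in a City Growing Around a Common Favorite Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noise-free versions of Schelling's model analyzed so far, two equally tolerant and equally numerous groups form monochromatic regions whose size does not grow with the number $n$ of agents. We show that a location preference shared by both groups can make this size linear in $n$.

We consider the Jump Schelling Game with a common favorite node on the two-dimensional grid with diagonals, for a large fixed window size. Initially there is a small town around the favorite node and all other agents live far away. Empty nodes are allocated from the center outward by a type-blind lottery among the newcomers who would be happy there. Afterwards agents relocate, with priority for high cost.

For every tolerance $\frac14<\tau<\frac12$ and every initial town, all but $\varepsilon n$ agents of one of the two types end up, with high probability and permanently, in monochromatic squares of area $\Omega(n)$. The threshold $\frac14$ is sharp. For $\tau\le\frac14$, equal populations and a checkerboard town, the share of the inner city covered by such squares is asymptotically $\max(0,8\tau-1)$, and the rest stays integrated.

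## 1 Introduction

Schelling [18] wanted to explain how a city can become segregated although none of its inhabitants asks for this. His agents are of two types, and an agent is happy if at least a $\tau$-fraction of her neighbors share her type. For $\tau<\frac12$ she accepts being in the minority. Rigorous analyses of the noise-free model confirm his explanation only locally. Tolerant agents form monochromatic patches, but the size of a patch depends on the window size and not on the size of the city. Seen from a distance, the city is still mixed.

Chauhan, Lenzner and Molitor [5] turned the model into a game and gave every agent a second, less important goal, namely living close to a favorite node. They singled out the case of a common favorite, such as a city center. They asked for bounds on the size of the monochromatic regions in their games and for the effect of location preferences on the outcome.

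We answer these questions for a city that grows around a common favorite node. This preference treats both types alike and merely breaks ties between equally satisfying neighborhoods. However, it makes agents settle at the edge of the built-up area, where they see only half of a neighborhood. This suffices to raise segregation to the scale of the whole city.

### 1.1 Related Work

Young [19] and Zhang [20] proved that segregated states are stochastically stable if agents sometimes act against their own interest. The first analysis without such noise is due to Brandt et al. [4], who found regions of size polynomial in the window size $w$ on the ring with $\tau=\frac12$. Barmpalias et al. [2] obtained exponential size for $0.3531<\tau<\frac12$, and complete segregation of the ring for $\tau>\frac12$.

The results closest to ours concern the two-dimensional grid with a uniformly random start, where unhappy agents change their type. Immorlica et al. [14] proved that the expected region size is $e^{\Theta(w^2)}$ for $\tau$ slightly below $\frac12$. Omidvar and Franceschetti [17] extended this to $0.433<\tau<\frac12$, and to $\tau>0.344$ for almost monochromatic regions. Their upper bounds are independent of $n$. Barmpalias et al. [3] showed that almost nothing moves for $\tau<\frac14$, and that one type can take over if the tolerances differ. Holden and Sheffield [13] studied scaling limits. Thus, in these works, regions that grow with $n$ require noise, intolerant agents or an asymmetry between the types.

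The game-theoretic work following [5] has concentrated on convergence, existence, complexity and welfare, see e.g. [1, 9, 10, 15].

We borrow several ideas. Our firm sets are the firewalls of [4] and the stable structures of [3]. The edge of our city resembles a long-range threshold voter model [8]. The value $\frac14$ appears there as a bound for coexistence, and the comparison with oriented percolation is a standard tool in that area [7]. Sectors that arise at a growing front are known from experiments with microbial colonies [11].

### 1.2 Model and Notation

The network is $\mathbb Z^2$, where two nodes are adjacent if their $\ell_\infty$-distance is $1$. A sufficiently large finite square works equally well. Let $|v|$ be the distance of $v$ from the origin, let $Q_r=\{v:|v|\le r\}$, and call $L_r=\{v:|v|=r\}$ the *layer* $r$. The neighborhood $N_w(v)$ consists of the $4w(w+1)$ other nodes within distance $w$ of $v$.

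**The Game.** We use the Jump Schelling Game with common favorites (cf-JSG) of [5], with the origin as favorite node. There are $n=|A|+|B|$ agents of types $A$ and $B$ on distinct nodes. The *local happiness ratio* of an agent is the fraction of her own type among the agents in her neighborhood, and it is $0$ if there are none. She is *happy* if this ratio is at least $\tau$, where $0<\tau<\frac12$ throughout. Her cost at node $v$ is
$$\big(\max(0,\tau-\text{ratio}),\ |v|+1\big),$$
and costs are compared lexicographically. A jump to an empty node is *improving* if it strictly lowers her cost. A placement without improving jumps is *stable*.

**The Growing City.** Initially a nonempty set of agents, the *town*, is placed arbitrarily in $Q_{r_0}$, where $r_0=o(\sqrt n)$. The other agents, the *newcomers*, are placed arbitrarily outside $Q_{\sqrt n}$. Fix any order of the nodes in which $|v|$ is nondecreasing. There are two phases.

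- *Growth phase.* As long as both types have newcomers, take the first empty node at which some newcomer would be happy. A uniformly random newcomer among those who would be happy there jumps to it and ceases to be a newcomer.
- *Relocation phase.* Afterwards, as long as the placement is not stable, an adversary picks the target node of some improving jump. Among the agents who would improve by jumping there, one with the highest cost does so.

Every jump is improving, and every jump of the growth phase is a best response.

**Measuring Segregation.** Tile the grid with squares of side $\lceil\delta\sqrt n\rceil$, called *$\delta$-tracts*. A tract is *frozen* if at the end of the growth phase it is fully occupied by agents of one type and none of them ever jumps again. An agent is *permanently integrated* if from the end of the growth phase on she never jumps and her ratio stays in $[\frac12-\varepsilon,\frac12+\varepsilon]$.

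As in [2, 3], we choose $w$ large in terms of $\tau$ and the accuracy parameters, and then let $n\to\infty$. "With high probability" refers to $n\to\infty$. The symbol $o_w(1)$ denotes a term that tends to $0$ as $w\to\infty$, uniformly in $n$ and in the placement.

### 1.3 Our Contribution

We prove that the growing city has three regimes. See Table 1.

| Tolerance | Share in frozen tracts | Share permanently integrated | Scope |
|---|---|---|---|
| $\frac14<\tau<\frac12$ | $1$ | $0$ | any town, both groups of linear size; the city built until one type has almost completely arrived (Theorem 1) |
| $\frac18<\tau\le\frac14$ | $8\tau-1$ | $2-8\tau$ | checkerboard town, equal groups; an inner city of linear size (Theorem 2) |
| $0<\tau\le\frac18$ | $0$ | $1$ | as in the previous row (Theorem 2) |

*Table 1: Shares up to an arbitrarily small error, for large $w$ and $n\to\infty$.*

Our main result is the first row. Agents who accept having only $26\%$ of neighbors of their own type produce monochromatic regions of size $\Omega(n)$, after at most $n$ strictly improving jumps. The start and the order of moves differ from those in [14, 17], so there is no conflict with the upper bounds proved there.

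The thresholds have a geometric meaning. Suppose an evenly mixed stretch of the city's edge meets a stretch of type $A$. At the meeting point a newcomer of type $B$ sees a $\frac14$-fraction of her own type. Hence mixing can spread only if $\tau<\frac14$, and then it advances by $2-8\tau$ nodes per layer. The corners of the city recede by one node per layer, so they escape if $\tau>\frac18$.

We do not prove that the relocation phase ends, and the cf-JSG is known to have improving response cycles [5]. Our statements hold for every placement that this phase visits, including the stable one if it is reached.

## 2 Dynamic Properties

### 2.1 Dynamic Properties of the Growth Phase

Since $\tau<\frac12$, some type is happy at any empty node with an occupied neighbor. Hence the growth phase first fills $Q_{r_0}$ and then fills the remaining nodes in the fixed order. These nodes lie in $Q_{\sqrt n/2+1}$, so waiting newcomers are never their neighbors.

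For a type $X$ we also write $X$ for the set of city nodes that receive this type. A node *suits* $X$ if an agent of type $X$ would be happy there at the moment it is filled. It is *open* if it suits both types.

We realize the lotteries by independent uniform variables $U_v\in[0,1]$. The *ticket* of $A$ at $v$ is $U_v$ and the ticket of $B$ is $1-U_v$. An open node goes to the type whose ticket is below its current *share* among the newcomers.

The *past* of $v$ is the rectangle $P(v)=N_w(v)\cap Q_{|v|-1}$. Put
$$\varphi_X(v)=\frac{|X\cap P(v)|}{|P(v)|}.$$
If $v=(x,y)$ lies on the top side of its layer at distance more than $w$ from the corners, then $P(v)=[x-w,x+w]\times[y-w,y-1]$.

**Lemma 1.** *Let $|u|,|v|>\max(r_0,2w)$.*

*(a) The node $v$ suits $X$ if $\varphi_X(v)\ge\tau+3/w$, and it does not suit $X$ if $\varphi_X(v)<\tau-3/w$.*

*(b) If $u$ and $v$ are adjacent, then $|\varphi_X(u)-\varphi_X(v)|\le4/w$.*

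*Proof.* Both sides of $P(v)$ have length at least $w$. When $v$ is filled, its occupied neighbors are $P(v)$ and at most $3w$ nodes of its own layer. This gives (a). Each of $P(u),P(v)$ is contained in the other up to two rows and two columns. Hence the uniform distributions on them have total variation distance at most $4/w$, which gives (b). ∎

For the rest of this subsection we fix $\beta>0$. We consider layers beyond $\max(r_0,n^{1/4})$ and assume that each type keeps at least $\beta n$ newcomers while they are filled. In particular, both shares are at least $\beta$. Probabilities are conditional on the history so far.

An *$X$-arc* of $L_r$ is a sequence of consecutive nodes $v$ of the cycle $L_r$ with $P(v)\subseteq X$. It need not be maximal, it is determined by $Q_{r-1}$, and its nodes receive type $X$. The position of an end of an arc is its coordinate parallel to the side on which it lies. An end *advances* if it moves away from the arc and *retreats* otherwise.

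**Lemma 2.** *Let $\sigma\in\{1,2\}$, let $\tau>\frac1{4\sigma}$ and let $w$ be large. If $L_r$ contains an $X$-arc, then $L_{r+m}$ contains the $X$-arc obtained by letting both ends retreat by $\sigma(m+w)$. This holds as long as the retreating ends have not met and have kept distance at least $5w$ from all corners.*

*Proof.* Consider a right end at column $\xi$ of the top side. Draw the line $x=\xi+w-\sigma(y-r+w)$, and the corresponding line at the other end. Let $\Sigma$ be the set of nodes between the two lines in the layers from $r-w$ on. By assumption, $\Sigma\cap Q_{r-1}\subseteq X$.

The past of a later node $v\in\Sigma$ crosses at most one of the lines. If it does, then it has $w(2w+1)$ nodes, of which at most $\sum_{t\ge1}\max(0,w-\sigma t)\le w^2/(2\sigma)$ lie outside $\Sigma$. By induction on the layers, the other type occupies at most a $\frac1{4\sigma}$-fraction of $P(v)$, so $v\in X$ by Lemma 1. Finally, every node of the claimed arc has its past in $\Sigma$. ∎

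A corner moves by one column per layer. Thus, for $\tau>\frac14$, an arc that reaches $J\ge 6w$ nodes to both sides of a corner is followed forever by arcs that reach $J-w$ nodes. We now show that such an arc can arise from every placement.

**Lemma 3.** *Let $w$ be large and $J\ge1$. There are $T$ and $\rho>0$, independent of $n$, such that the following holds for every placement on $Q_r$ and every corner. With probability at least $\rho$, the layer $L_{r+T}$ has an arc reaching $J$ nodes to both sides of this corner.*

*Proof.* Consider the upper right corner. Call the diagonal $y-x=j$ *lane $j$* and let $e=(1,1)$. Near the corner every lane meets every layer once, and $P(v+e)=P(v)+e$. We only use nodes whose distance from $(r,r)$ is bounded in terms of $w$ and $J$, and all statements refer to such nodes.

Extend the placement on $Q_r$ fictitiously by giving each later node a majority type of its past. Let $t=r+T_1$ for a constant $T_1$ chosen below. Let $X$ be the fictitious type of $(t,t)$ and let $Z$ be the set of all nodes of fictitious type $X$. With some constant probability $\rho$, the tickets of $X$ are below $\beta$ at all nodes outside $Q_r$ that we use. Assume this. By Lemma 1(a), these nodes satisfy
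$$\varphi_X(v)\ge\tfrac12-\tfrac4w\quad\Longrightarrow\quad v\in X.\tag{1}$$

*Step 1: if $z\in Z$ and $|z|>r+iw$, then $z+ie\in X$.* For $i=0$, induction on the layers and (1) give $Z\subseteq X$. Now let $|z|>r+(i+1)w$. The statement for $i$ applies to all of $Z\cap P(z)$, so $\varphi_X(z+ie)\ge\frac12$. Lemma 1(b) and (1) give $z+(i+1)e\in X$.

*Step 2: a set of lanes that supports itself.* Let $S_k$ be the set of lanes that meet $Z$ in the layers $t-kw,\dots,t$. These sets increase with $k$ and contain lane $0$. So for some $k\le2w$ the sets $S_k$ and $S:=S_{k+1}$ agree on $[-w,w]$. Every lane $j\in S\cap[-w,w]$ therefore contains a node of $Z$ at least half of whose past lies on lanes of $S$. By translation along $e$, this holds for every node of lane $j$.

Put $J'=J+w$ and $t'=t+(J'+1)w$. If $T_1$ is large enough, Step 1 shows that every lane of $S$ has type $X$ in all layers $t,\dots,t'$.

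*Step 3: for $0\le h\le J'$, the lanes $\pm h$ have type $X$ in the layers $t+hw,\dots,t'$.* We use induction on $h$. The claim is known for lanes of $S$, in particular for $h=0$. By symmetry it suffices to treat a node $v$ in these layers on a lane $h\ge1$ outside $S$. Within $P(v)$, all lanes of $S\cup(-h,h)$ have type $X$.

If $h>w$, then the $w+1$ rightmost columns of $P(v)$ lie on lanes in $(-h,h)$, and (1) applies.

If $h\le w$, let $j\ge0$ be the largest lane of $S$ below $h$, and let $u$ be the node of lane $j$ in the layer of $v$. Then $P(u)\subseteq P(v)$, and these rectangles have $w(w+j)$ and $w(w+h)$ nodes. At least half of $P(u)$ lies on lanes of $S$. Each lane strictly between $j$ and $h$ contributes $w$ further nodes to $P(v)$. Hence
$$|X\cap P(v)|\ge\tfrac12w(w+j)+w(h-j-1)\ge\tfrac12w(w+h-1),$$
and (1) applies again.

By Step 3, the nodes of $L_{t'}$ on the lanes $-J,\dots,J$ form an $X$-arc. ∎

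Next we study the typical speed of an end. Let $V_1$ and $V_2$ be independent and uniform on $[-1,1]$ and $[0,1]$, and put
$$\Psi_s(z)=\Pr[V_1+sV_2\le z].$$
Suppose a line moves $s$ columns to the right per layer and passes $zw$ columns to the right of a node $v$ on the top side, away from the corners. Then a fraction $\Psi_s(z)+O(1/w)$ of $P(v)$ lies to its left. We have $\Psi_s(0)=\frac12-\frac s4$ for $|s|\le1$. Define
$$f_0=(1-p)\Psi_s(0)+p\,\Psi_s(g),\qquad f_1=(1-p)\Psi_s(-g)+p\,\Psi_s(0).$$
These are the fractions of type $X$ seen at the two borders of a strip of width $gw$, if $X$ has density $1$ behind the strip, $p$ inside it and $0$ ahead of it. We call $s\in(-1,1)$ *attainable at share $p$* if $f_0\ge1-\tau$ and $f_1\ge\tau$ for some $g\in[0,2]$.

**Lemma 4.** *(a) If $\tau>\frac14$ and $0<p<1$, then there is an $s$ with $|s|\le2-4\tau$ such that $s$ is attainable at share $p$ and $-s$ is attainable at share $1-p$.*

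*(b) If $\frac18<\tau\le\frac14$, then $8\tau-2$ is attainable at share $\frac12$.*

*Proof.* (a) Allow all real $s$ and all $g\ge0$. The sum $f_0+f_1$ is continuous, and it decreases strictly from $2$ to $0$ as $s$ increases. So it equals $1$ along a continuous curve $s=s(g)$. At $g=0$ we have $f_1=\frac12$. For large $g$ the value $s(g)$ is the solution of $\Psi_s(0)=1-p$, and then
$$f_1=p(1-p)\le\tfrac14<\tau .$$
Hence at some point of the curve $f_1=\tau$ and $f_0=1-\tau$. From $f_1\le\Psi_s(0)\le f_0$ we get $|s|\le2-4\tau<1$, so replacing $g$ by $\min(g,2)$ changes nothing. Since $\Psi_{-s}(z)=1-\Psi_s(-z)$, passing from $(s,p)$ to $(-s,1-p)$ turns $(f_0,f_1)$ into $(1-f_1,1-f_0)=(1-\tau,\tau)$.

(b) For $s=8\tau-2$ and $g=2$ we get $f_0=1-\tau$ and $f_1=\frac12-\tau\ge\tau$. ∎

Fix a small $\kappa>0$ and put $M=\lceil10/\kappa\rceil w$ and $\eta=\beta\kappa/32$. A *block* consists of $M$ consecutive layers. An arc is *wide* if it has at least $20M$ nodes and its ends have distance at least $10M$ from all corners.

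**Lemma 5.** *Let $s\ge-1+\kappa$ be attainable at share $p\in[\beta,1-\beta]$. Suppose that $L_r$ has a wide $X$-arc and that the share of $X$ stays at least $p-\eta$ during the block starting with $L_r$. Then, with probability $1-o_w(1)$, the layer $L_{r+M}$ has an $X$-arc whose ends have both advanced by at least $(s-\kappa)M$.*

*Proof.* Let $s'=s-\kappa/2$. We have $\Psi_{s'}\ge\Psi_s$ and $\Psi_{s'}(0)=\Psi_s(0)+\kappa/8$. So with $s'$ in place of $s$, and the same $g$, we get $f_0\ge1-\tau+4\eta$ and $f_1\ge\tau+4\eta$.

Near a right end at column $\xi$ of the top side use the coordinate
$$z(x,y)=\frac{x-\xi+2w-s'(y-r)}{w},$$
and treat the other end in the same way. In the layers $r-w,\dots,r+M-1$ we define a set $Y$. It contains all nodes between the two lines $z=0$. It also contains every node with $0<z\le g$ that lies in $Q_{r-1}$ or at which the ticket of $X$ is below $p-\eta$. By assumption, $Y\cap Q_{r-1}\subseteq X$.

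For a node $v$ of the block with coordinate $z\in[-2,g]$, the expected fraction of $P(v)$ that lies in $Y$ is at least
$$(1-p)\Psi_{s'}(-z)+p\,\Psi_{s'}(g-z)-\eta-O(1/w).$$
The main term is nonincreasing in $z$. It equals $f_0$ at $z=0$ and $f_1$ at $z=g$. There are $O(Mw)$ such nodes. By Hoeffding's inequality, each fraction falls more than $\eta$ below its mean with probability at most $e^{-2\eta^2w^2}$. The remaining nodes of $Y$ in the block have their whole past in $Y$.

So with probability $1-o_w(1)$, the set $Y$ fills more than a fraction $1-\tau+3/w$ of the past of each node of the block between the lines $z=0$. It also fills more than a fraction $\tau+3/w$ of the past of each node of the block with $0<z\le g$. Induction on the layers now gives $Y\subseteq X$. Indeed, nodes of the first kind do not suit the other type, and nodes of $Y$ of the second kind suit $X$ and carry a winning ticket.

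In $L_{r+M}$ the arc therefore extends to column $\lfloor\xi+s'M-4w\rfloor\ge\xi+(s-\kappa)M$. ∎

By Lemmas 4 and 5, for $\tau>\frac14$ the gap between an $A$-arc and a $B$-arc hardly grows. The gap between two $A$-arcs can grow if $B$ has the larger share. The next lemma shows that then $B$ has a chance to fill it with an arc of its own.

**Lemma 6.** *Let $\tau>\frac14$ and let $w$ be large. There are $T$ and $\rho>0$, independent of $n$, with the following property. Suppose that both top corners of $L_r$ lie in $A$-arcs reaching $30M$ nodes to both sides, and that the maximal such arcs leave a gap on the top side. Then at least one of the following holds.*

*(i) With probability at least $1-2\kappa$, neither of the two ends at this gap has retreated by more than $3w$ in $L_{r+M}$.*

*(ii) With probability at least $\rho$, the top side of $L_{r+TM}$ has a $B$-arc with at least $20M$ nodes.*

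*Proof.* A *box* is a rectangle of $w+1$ columns and $w$ rows that lies in the layers $r,\dots,r+M-1$, on the top side, within $3M$ columns of one of the two ends. Let $E$ be the event that at least $2\tau w^2+7w$ nodes of some box suit $B$.

*Case 1: $\Pr[E]>\kappa$.* We prove (ii) with $T=12w$. The next $TM$ layers contain $O(\sqrt n)$ lotteries, during which the shares change by $O(n^{-1/2})$. Keeping the shares fixed therefore changes the probability of every outcome of these layers by at most a factor independent of $n$. So it suffices to argue with fixed shares.

With fixed shares, induction along the order of the nodes shows that the set $B$ and the set of nodes that suit $B$ are increasing in the variables $U_v$. Let $W$ be the event that $B$ has a winning ticket at all top-side nodes of these layers within $20M$ columns of the two ends. Both $E$ and $W$ are increasing. By Harris' inequality [12], the probability of $E\cap W$ is at least the product of their probabilities, and thus at least a positive constant.

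On $E\cap W$, some box contains at least $2\tau w^2+7w$ agents of type $B$. Each of the $w+1$ nodes directly above it has the box in its past. It thus has $\varphi_B\ge\tau+3/w$ and receives type $B$. So shifting the box up by one row does not decrease its number of $B$-agents, and after $w$ shifts it is monochromatic.

This strip of type $B$ continues upward. A node next to it has $\varphi_B\ge w/(2w+1)\ge\tau+3/w$, so the strip gains a column on each side every $w$ layers. By layer $r+TM$ it yields the required arc.

*Case 2: $\Pr[E]\le\kappa$.* Put $c=(\frac12-\tau)^2/100$. Let $D$ be the event that some box has at least $cw^2$ open nodes of which fewer than $14w$ go to $A$. Each open node goes to $A$ with conditional probability at least $\beta$, and there are $O(M^2)$ boxes. Hence $\Pr[D]=o_w(1)$. We prove (i) by showing that a retreat of more than $3w$ implies $E\cup D$.

Let $\xi$ be the left end of the arc through the right corner; the other end is symmetric. By Lemma 2, the $B$-agents on the top side lie left of column $\xi+2w$ in the layers $r-w,\dots,r+w-1$. They lie left of column $\xi+2M$ throughout the block.

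If the end retreats by more than $3w$, then some $B$-agent is placed during the block at a top-side node $(x,y)$ with $x\ge\xi+2w$. Take the first one. Then $y\ge r+w$, and all $B$-agents in her past lie in the box $F=[x-w,x]\times[y-w,y-1]$. By Lemma 1(a), the box $F$ contains at least $2\tau w^2-7w$ agents of type $B$.

Suppose that $F$ has at least $cw^2$ open nodes. Then either $D$ occurs, or $14w$ further nodes of $F$ suit $B$, so that $E$ occurs.

Suppose that $F$ has fewer open nodes. Then one of its $B$-nodes does not suit $A$, and so it has $\varphi_B>\frac12$. Assume that some node of $F$ does not suit $B$, so that it has $\varphi_B<\frac12$. By Lemma 1(b), a path in $F$ between these two nodes contains a node with $|\varphi_B-\frac12|\le4/w$. By Lemma 1, all nodes of $F$ within distance $\lceil\sqrt c\,w\rceil$ of this node are open. There are at least $cw^2$ of them, a contradiction. Hence all $w(w+1)$ nodes of $F$ suit $B$, and $E$ occurs. ∎

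### 2.2 Dynamic Properties of the Relocation Phase

Call a set of occupied nodes *firm* if every agent in it has at least $4\tau w(w+1)$ neighbors of her own type within the set.

**Lemma 7.** *Suppose that the first agent to leave a firm set does so in the relocation phase, from node $u$. Then, just before her jump, all agents of her type are in $Q_{|u|+w}$.*

*Proof.* She is happy, because the set is still intact. So she jumps to a node $v$ with $|v|<|u|$ at which she is happy again. An agent of her type outside $Q_{|u|+w}$ is not a neighbor of $v$. At $v$ this agent would have the same neighbors, and possibly one more of her own type. So she would also improve by jumping to $v$. Her cost is higher, which contradicts the relocation rule. ∎

Our firm sets will be Euclidean discs of radius $Kw$, for a large constant $K$. Such a disc contains at least a fraction
$$\tfrac12-O(1/K)-O(1/w)\tag{2}$$
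of the neighborhood of each of its nodes. Indeed, for a node near the boundary it contains the half of the neighborhood facing the center, except for a strip of width $O(w/K)$. In particular, monochromatic discs are firm if $K=K(\tau)$ and $w$ are large.

## 3 Size of the Monochromatic Regions

We start with the main result.

**Theorem 1.** *Let $\frac14<\tau<\frac12$ and $\alpha,\varepsilon>0$. There are $\delta>0$ and $w_0$ such that the following holds for every fixed $w\ge w_0$ and every growing city with $|A|,|B|\ge\alpha n$. With high probability the growth phase fills a square $Q_R$ such that, whatever the adversary does afterwards,*

*(a) all but $\varepsilon n$ nodes of $Q_R$ lie in frozen $\delta$-tracts, and*

*(b) one of the two types has all but $\varepsilon n$ of its agents in these tracts.*

*Proof.* Choose $\kappa<\min(4\tau-1,\alpha/3)$ small compared with $\varepsilon$, and put $\beta=\delta=\kappa$. The constants in all terms $O(\kappa n)$ below are absolute.

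Group the layers beyond $\max(r_0,n^{1/4})$ into blocks, and the blocks into *epochs* of $\lceil n^{1/4}\rceil$ blocks each. Let $L_R$ be the last layer of the first epoch after which some type has fewer than $2\beta n$ newcomers. An epoch uses $O(n^{3/4})$ newcomers. So the assumption of Section 2.1 holds, and the shares vary by $o(1)$ within an epoch. For each epoch, let $s$ be the speed that Lemma 4(a) assigns to the share of $A$ at its start.

*Step 1: the corners.* Apply Lemma 3 repeatedly with $J=40M$. With high probability it succeeds at all four corners during the first epoch. By Lemma 2, each corner then keeps its type, with an arc reaching $30M$ nodes to both sides. We condition on this.

*Step 2: the sides.* We claim that with high probability, at the start of every later block up to $L_R$, each side is covered by at most three arcs, except for $32\kappa\sqrt n$ nodes.

Consider the top side. Once a single arc covers it, this persists by Lemma 2. Until then, let $d$ be the number of its nodes between the two maximal corner arcs. If these arcs have different types, put $\Phi=d$. Otherwise we may assume that both have type $A$. Let $b$ be the largest size of a $B$-arc on the side and put
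$$\Phi=d-\max(b,20M).$$
In both cases three arcs cover all but $\Phi+20M$ nodes of the side. After the first epoch we have $\Phi\le o(\sqrt n)$.

The corner arcs are wide once we cut them off $20M$ nodes beyond their corners. A $B$-arc with $b\ge20M$ is wide too. By Lemma 2, $\Phi$ never grows by more than $8M$ in a block. In each of the following cases it grows by at most $6\kappa M$, with conditional probability at least $1-2\kappa$.

- The corner types differ. By Lemma 5 the two ends advance by $(s-\kappa)M$ and $(-s-\kappa)M$.
- The corner types agree and $b\ge20M$. The same argument applies to two pairs of ends.
- The corner types agree, $b<20M$ and $s\ge-2\kappa$. By Lemma 5 each end retreats by at most $3\kappa M$.
- The corner types agree, $b<20M$, $s<-2\kappa$, and alternative (i) of Lemma 6 holds.

Call all other blocks *critical*. At a critical block we have $s<-2\kappa$, and alternative (ii) of Lemma 6 holds. So with probability at least $\rho$ we have $b\ge20M$ after $T$ blocks. While $b\ge20M$ and the epoch lasts, a block increases $b$ by at least $2\kappa M$ with probability $1-o_w(1)$, and otherwise decreases it by at most $4M$. For large $w$, a random walk with these steps never falls below its starting point with probability at least $\frac12$.

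Hence every critical block is, with conditional probability at least $\rho/2$, among the last $T$ critical blocks of its epoch. The expected number of critical blocks in an epoch is therefore at most $2T/\rho$. There are $O(n^{1/4})$ epochs, so with high probability there are $o(\sqrt n)$ critical blocks in total.

There are at most $\sqrt n/M$ blocks. By comparison with a binomial variable, with high probability at most $3\kappa\sqrt n/M$ of the noncritical ones violate the bound $6\kappa M$. Thus at all times
$$\Phi\le6\kappa\sqrt n+24\kappa\sqrt n+o(\sqrt n),$$
which proves the claim.

*Step 3: the tracts.* Let $\ell=\lceil\kappa\sqrt n\rceil$. Call a tract *good* if all nodes within distance $Kw$ of it lie in $Q_R$ and have the same type when $Q_R$ is completed. Discard the tracts within distance $\ell$ of a diagonal, of $L_R$, or of the square filled by the end of the first epoch. They contain $O(\kappa n)$ nodes of $Q_R$.

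Consider a row of remaining tracts between the two upper diagonals. Take the last block that starts at least $Kw$ layers below this row, together with its three arcs on the top side. By Lemma 2, a tract is good if its columns lie in one of these arcs at distance at least $2\ell$ from both ends. The other tracts of the row cover $O(\kappa\sqrt n)$ columns. Summing over the rows and the four sides, good tracts cover all but $O(\kappa n)$ nodes of $Q_R$.

*Step 4: relocation.* Fix any course of the relocation phase. For a type $X$, let $R_X$ be the smallest $r\le R$ such that at some moment of this phase all agents of type $X$ are in $Q_r$. Put $R_X=R$ if there is no such $r$. Every node of a good tract is the center of a firm disc. By Lemma 7, every good tract of type $X$ inside $Q_{R_X-\ell}$ is frozen.

Assume $R_A\le R_B$. If $R_A=R$, then (a) follows. Otherwise, at some moment all $A$-agents are in $Q_{R_A}$. All but $O(\kappa n)$ of the $B$-agents that originally filled nodes of this square are still there. So the square has room for only $O(\kappa n)$ more $A$-agents than it held originally. Therefore all but $O(\kappa n)$ of the $A$-agents live in frozen tracts inside $Q_{R_A}$. In particular, the good $A$-tracts that are not frozen contain $O(\kappa n)$ nodes.

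If also $R_B<R$, then at some moment $Q_{R_B}$ holds these frozen $A$-agents and all $B$-agents. Hence $|Q_{R_B}|\ge n-O(\kappa n)\ge|Q_R|-O(\kappa n)$. So, whether or not $R_B<R$, the good $B$-tracts that are not frozen contain $O(\kappa n)$ nodes. This proves (a).

By the choice of $R$, one type has all but $2\kappa n$ of its agents in $Q_R$ when this square is completed. This proves (b). ∎

A standard empirical measure of segregation is the *index of dissimilarity*
$$\frac12\sum_i\left|\frac{a_i}{|A|}-\frac{b_i}{|B|}\right|,$$
where tract $i$ holds $a_i$ agents of type $A$ and $b_i$ agents of type $B$. It is at least the fraction of either type that lives in tracts without the other type. So Theorem 1(b) gives the following.

**Corollary 1.** *In the setting of Theorem 1, with high probability the index of dissimilarity with respect to the $\delta$-tracts is at least $1-\varepsilon/\alpha$ at all times after the growth phase.*

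**Remark 1.** The location preference is essential. Let $|A|=|B|$, let $w$ be large, and arrange both the town and the newcomers in large checkerboard rectangles. Then every agent is happy, so in the game without favorite nodes nobody moves at all. The cf-JSG also has an integrated stable placement, namely a checkerboard on $n$ nodes closest to the origin. By Theorem 1, the growing city does not find it.

Now we show that the threshold $\frac14$ is sharp and determine what happens in the inner city below it.

**Theorem 2.** *Let $0<\tau\le\frac14$, $\lambda=\max(0,8\tau-1)$ and $\varepsilon>0$. There are $\gamma,\delta>0$ and $w_0$ such that the following holds for every $w\ge w_0$ and all large $n$. Consider a growing city with $|A|=|B|$ whose town fills $Q_{r_0}$ as a checkerboard, where $r_0\ge10w$. With probability at least $1-\varepsilon$, whatever the adversary does,*

*(a) at least a fraction $\lambda-\varepsilon$ of the nodes of $Q_{\gamma\sqrt n}$ lie in frozen $\delta$-tracts, and*

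*(b) at least a fraction $1-\lambda-\varepsilon$ of these nodes hold permanently integrated agents.*

*Proof.* Choose $\kappa$ small compared with $\varepsilon^2$ and put $\beta=\frac14$, so that $\eta=\kappa/128$. Choose $\gamma$ so small that $Q_{2\gamma\sqrt n}$ has fewer than $n/2$ nodes and both shares stay within $\frac12\pm\eta$ while it is filled. Neither type fits into this square. Hence, by Lemma 7, nobody ever leaves a firm set inside $Q_{3\gamma\sqrt n/2}$.

(a) We may assume $\lambda>\varepsilon$. Starting beyond layer $\max(r_0,n^{1/4})$, apply Lemma 3 at a corner until an arc reaches $J=20M$ nodes to both sides. The corner moves $M$ columns per block. By Lemmas 4(b) and 5, the reach $J$ therefore grows by at least $(\lambda-\kappa)M$ in a block with probability $1-o_w(1)$. Otherwise it falls by at most $2M$, by Lemma 2 with $\sigma=2$.

By shortening the arc we may let $J$ follow a random walk with these steps. Then $J\le r$ in layer $r$, so the arc is wide as long as $J\ge20M$. With probability at least $\frac12$ the walk never falls below $20M$. If it does, we start again with Lemma 3.

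The number of layers lost before the successful attempt is dominated by a finite random variable whose law does not depend on $n$. We apply the law of large numbers to the walk, and Lemma 2 within blocks. With high probability we get
$$J\ge(\lambda-2\kappa)r-o(\sqrt n)\qquad\text{in all layers } r\le\gamma\sqrt n .$$
So four monochromatic wedges cover a fraction $\lambda-2\kappa-o(1)$ of $Q_{\gamma\sqrt n}$. Put $\delta=\kappa\gamma$. The tracts inside the wedges at distance more than $Kw$ from their boundaries cover a fraction $\lambda-O(\kappa)$. They are covered by firm discs and hence frozen.

(b) We may assume $1-\lambda>\varepsilon$, so that $\tau<\frac14-\frac\varepsilon8$. Put $s=1-\lambda-\kappa$. Then
$$\tfrac12\Psi_s(0)=\tfrac18(1+\lambda+\kappa)\ge\tau+\tfrac\kappa8.\tag{3}$$
Choose $K$ large in terms of $\varepsilon$, and put $H=\lceil2(K+1)/s\rceil w$ and $y_k=r_0+1+kH$. For integers $|i|\le k$ with $i+k$ even, define the trapezoid
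$$\Theta_{i,k}=\{(x,y):\ y_k-w\le y\le y_k+4H,\ \ |x-isH|\le5w+s(y-y_k)\}.$$
Its *base* consists of its rows below $y_k$. Outside the town, all trapezoids keep distance more than $w$ from the corners of the layers. The base of $\Theta_{0,0}$ lies in the town, and $\Theta_{i,k}$ contains the bases of $\Theta_{i\pm1,k+1}$.

Give each node of the town its type as a *label*. Give any other node the label $X$ if the ticket of $X$ is below $\frac12-\eta$ there. An open node with a label receives the type of its label.

Consider the sets $S$ obtained by intersecting a trapezoid with an axis-parallel rectangle with sides at most $2w+1$, and possibly also with a disc of radius $Kw$ centered at one of its nodes. Call the trapezoid *typical* if each label occurs at least $|S|/2-10\eta w^2$ times in every such $S$. The expected count is at least $|S|/2-5\eta w^2-O(w)$, and the number of sets is polynomial in $w$. By Hoeffding's inequality, a trapezoid is typical with probability $1-o_w(1)$.

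Suppose that a trapezoid is typical and that the labeled nodes of its base have the types of their labels. For each node $v$ above the base, the trapezoid contains at least a fraction $\Psi_s(0)-O(1/w)$ of $P(v)$. By (3) and induction on the layers, both types satisfy
$$\varphi_X(v)\ge\tau+\tfrac\kappa8-5\eta-O(1/w)\ge\tau+3/w .$$
So $v$ is open, and all labeled nodes of the trapezoid have the types of their labels. This property passes along every path of typical trapezoids that starts at $\Theta_{0,0}$ and makes steps $(i,k)\to(i\pm1,k+1)$.

We use the following fact about oriented percolation. Fix $\kappa>0$ and a finite range of dependence. If every site is present with probability close enough to $1$, then every site $(i,k)$ with $k$ large and $|i|\le(1-\kappa)k$ is reached from $(0,0)$ with probability at least $1-\kappa$. By [16] this reduces to independent percolation. There the survival probability and the edge speed tend to $1$, and between its two edges the cluster of the origin agrees with the cluster of the whole line [6]. The fact applies here, since the range of dependence of typicality does not depend on $w$.

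The diamonds
$$\frac{|x-isH|}{sH}+\frac{|y-y_{k+2}|}{H}\le1$$
tile the cone $|x|\le s(y-y_1)$. All nodes within distance $(K+1)w$ of such a diamond lie in $\Theta_{i,k}$. Suppose that $\Theta_{i,k}$ is reached, and consider a disc of radius $Kw$ centered within distance $w$ of the diamond. By (2) and typicality, every agent in this disc has at least a fraction
$$\tfrac14-O(1/K)-O(1/w)-3\eta\ge\tau$$
of her neighborhood occupied by agents of her own type within the disc. So the disc is firm. Thus the agents in the diamond and all their neighbors never jump again. By typicality, the ratios of the agents in the diamond lie within $\frac12\pm3\eta$.

On the four sides together, the diamonds with $|i|\le(1-\kappa)k$ cover a fraction $(1-\kappa)s-o(1)$ of $Q_{\gamma\sqrt n}$. By Markov's inequality, with probability at least $1-2\sqrt\kappa$ those that are not reached cover at most a fraction $\sqrt\kappa$. This proves (b). ∎

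An agent in the interior of a frozen tract has ratio $1$. Hence the two lower bounds of Theorem 2 are also upper bounds, up to an error of $O(\varepsilon)$.

## 4 Conclusion and Open Questions

We have shown that a common favorite node can change the scale of Schelling segregation. In a city that grows from the center outward, with a large window size, every tolerance between $\frac14$ and $\frac12$ leads to permanent monochromatic regions of linear size. For equal groups and a checkerboard town, such regions coexist with integrated ones in the inner city for $\frac18<\tau<\frac14$, and their share vanishes for $\tau\le\frac18$.

Several questions remain open. We do not know whether the relocation phase reaches a stable placement if its moves are chosen at random. Our proofs use that the layers are filled one after the other and that residents wait during the growth phase. If a random agent plays a best response in every step instead, then one type can build ahead of the other, and new arguments are needed. The cases of small windows and of $\tau=\frac12$ are open as well. Finally, the corners of the square city are the seeds of our regions. It would be interesting to know whether the threshold $\frac14$ persists for Euclidean distances, where the city has no corners.
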